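\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}

\title{Parameter Convergence under Two-Frequency Excitation for a Class of History Dependent Functional Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper determines when the gradient adaptive law recovers the distributed parameter of a hysteresis operator in a fully actuated robot that tracks a reference with at most two basic frequencies. The operator is a superposition of generalized play kernels with Lipschitz ridge functions, driven by functions of the configuration. Measurements are exact, and the rigid body dynamics and initial memory are known. Whenever the swing of the reference exceeds the widest play, the closed loop estimate converges in the norm of $L^2$, for all gains and initial conditions. For independent hysteresis channels, the directions in which the limit can be wrong are characterized by the loops that the reference closes. No periodic reference identifies the parameter, whatever its waveform. For independent channels with saturating ridge functions, two incommensurate sinusoids of suitable amplitude and offset always do, although persistence of excitation fails in every norm. If in addition the ridge functions are piecewise linear and the frequency ratio is Diophantine, the error decays polynomially if and only if the initial parameter error has positive Sobolev smoothness. Finally, along references that identify the parameter, finite dimensional sliding mode controllers converge to the infinite dimensional closed loop uniformly on $[0,\infty)$.
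\end{abstract}

\section{Introduction}
\label{sec:intro}
Adaptive control theory for systems with finitely many unknown parameters rests on two results. A Lyapunov argument shows that the tracking error tends to zero. A second argument shows that the parameters are learned if the regressor is persistently exciting \cite{mn}. For linear plants, this condition can be checked by counting the spectral lines of the reference \cite{boyd}. Roughly speaking, each sinusoid pays for two parameters.

Dadashi, Bobade and Kurdila \cite{dbk} carried the Lyapunov design over to robots with history dependent loads, such as the unsteady lift on a flapping wing. Let $q\in\R^n$ be the configuration, $X=(q,\dot q)$ the state, $X_d=(q_d,\dot q_d)$ the reference, and $E=X-X_d$. After feedback linearization their model is
\begin{equation}
\dot E=AE+B\big((\cH X)(t)\circ\mu+u\big),\qquad
A=\begin{bmatrix}0&I\\-G_0&-G_1\end{bmatrix},\quad B=\begin{bmatrix}0\\I\end{bmatrix}.
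\label{eq:plant}
\end{equation}
The matrix $A$ is Hurwitz. The hysteresis operator $\cH$ acts linearly on an unknown function $\mu\in P=L^2(\Delta)^\ell$, where $\Delta$ is a triangle of thresholds. With $A^T\cP+\cP A=-Q<0$ and a gain $g>0$, the gradient adaptive controller is
\begin{equation}
u=-(\cH X)(t)\circ\hat\mu,\qquad \dot{\hat\mu}=g\,\big((\cH X)(t)\big)^*B^T\cP E .
\label{eq:law}
\end{equation}
The stated goal of online identification in \cite{dbk} is to learn $\mu$. The convergence analysis there compares the estimator with its discretizations on bounded time intervals. It leaves open whether $\hat\mu(t)$ tends to $\mu$ for any reference at all.

The classical theory does not answer this question. Counting spectral lines suggests that infinitely many sinusoids are needed. Moreover the Gramian of the regressor over a finite window is compact, so it is never coercive on $P$. This rules out persistence of excitation on the whole space, which is the hypothesis for norm convergence in \cite{bsdr}. In reproducing kernel spaces, convergence is known for the projection of the error on a persistently excited subspace \cite{gpk}, which compactness forces to be finite dimensional, and ultimate bounds are given in \cite{pgk}. Brivadis, Chaillet and Auriol \cite{bca} assume excitation on a fixed window with respect to a weaker norm, and they obtain convergence in a weaker norm. Corollary \ref{cor:window} shows that even this hypothesis fails for hysteresis kernels. Norm convergence rates are known for independent samples \cite{bbg}, which a feedback loop does not supply. For hysteresis itself, Tan and Baras \cite{tb} and Rachinskii and Ruderman \cite{rr} prove parameter convergence for Preisach models on a fixed finite grid.

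The gap between weak and norm convergence is a real one. Products of orthogonal projections decrease the norm, as the gradient law does, and yet they can converge weakly without converging in norm \cite{km}. It also matters for control. Only norm convergence drives the Lyapunov function to zero, and that function is what bounds the tracking error in every later task.

The purpose of this paper is to settle the question for references with at most two basic frequencies. Hypotheses (H1)--(H4) are stated in Section \ref{sec:well}. We assume throughout that the ridge functions are Lipschitz and that the hysteresis inputs depend on $q$ only and swing further than the widest play. The results are as follows.
\begin{enumerate}
\item The estimate $\hat\mu(t)$ converges in norm, globally and in closed loop, for every frequency ratio and every phase (Theorems \ref{th:norm} and \ref{th:main}).
\item A parameter of one channel is invisible exactly when its Everett function vanishes on the loops closed by the input and one scalar condition holds (Theorem \ref{th:loop}). A periodic input always leaves an infinite dimensional space invisible. For saturating ridge functions, a suitable sum of two sinusoids leaves nothing invisible (Theorem \ref{th:rich} and Proposition \ref{prop:two}). If the channels are independent, then $\hat\mu(t)\to\mu$.
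\item For such rich references, piecewise linear ridge functions and Diophantine frequency ratios, the convergence is polynomial exactly when $\mu-\hat\mu(0)$ has positive Sobolev smoothness (Theorem \ref{th:rate}).
\item When the reference identifies $\mu$, finite dimensional sliding mode controllers approximate the closed loop uniformly for all time (Theorem \ref{th:approx}).
\end{enumerate}
The main tool is the correlation between the error at time $t$ and the error one approximate period $\tau$ later. By Dirichlet's theorem, a two-frequency regressor repeats to within $O(1/\tau)$. Dissipation then keeps the correlation almost constant for a time $\tau^2$, which is just long enough to contain a period on which the estimate hardly moves. The use of approximate periods is in the spirit of Gordon's lemma for Schr\"odinger operators \cite{gordon}, although that lemma needs exponentially accurate periods.

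\section{History Dependent Operators}
\label{sec:history}
This section treats one scalar channel. Functions on $\Delta$ are extended by zero, and $H^\alpha$ means $H^\alpha(\R^2)$.

\subsection{Kernels and Their Memory}
Let $\Delta=\{(s_1,s_2):\underline s\le s_1\le s_2\le\overline s\}$. We also use the coordinates $c=(s_1+s_2)/2$ and $r=(s_2-s_1)/2\in[0,r_0]$, where $2r_0=\overline s-\underline s>0$. A \emph{memory curve} is a $1$-Lipschitz function on $[0,r_0]$. Given a continuous input $f$ and an initial memory curve with $p(t_0,0)=f(t_0)$, the play operator is defined by
\begin{equation}
p(t,r)=\max\big\{f(t)-r,\ \min\{f(t)+r,\ p(t',r)\}\big\}
\label{eq:play}
\end{equation}
when $f$ is monotone on $[t',t]$, and by continuity for general $f$. We use the following standard facts \cite{bs,visintin}. The play has the semigroup property. Each $p(t,\cdot)$ is a memory curve with $p(t,0)=f(t)$. For $f\in C^1$ we have $|p(t,r)-p(t',r)|\le\int_{t'}^t|\dot f|$. For two inputs,
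\begin{equation}
|p(t,r)-\tilde p(t,r)|\le\max\Big\{|p(t_0,r)-\tilde p(t_0,r)|,\ \sup_{[t_0,t]}|f-\tilde f|\Big\}.
\label{eq:lip}
\end{equation}

A \emph{ridge function} is a bounded, nondecreasing, Lipschitz function $\gamma:\R\to\R$. The generalized play kernel of \cite{dbk} can be written as
\[
\kappa(s,t,f)=\gamma\big(p(t,r)-c\big).
\]
It is bounded and Lipschitz in $s$, uniformly in $t$ and $f$. We call $\gamma$ \emph{saturating} if it is not constant and $\gamma'$ is supported in a compact interval $[x_-,x_+]$. The \emph{active interval} is then $[\underline s+x_-,\overline s+x_+]$.

Suppose that on $[t',t]$ the input travels from one end of $[m,M]$ to the other without leaving this interval. Then
\begin{equation}
p(t,r)=\begin{cases}\max\{p(t',r),M-r\}&\text{if } f(t')=m,\ f(t)=M,\\
\min\{p(t',r),m+r\}&\text{if } f(t')=M,\ f(t)=m.\end{cases}
\label{eq:sweep}
\end{equation}
Indeed, in the first case \eqref{eq:play} keeps $p$ between $p(t',r)$ and $\max\{p(t',r),M-r\}$, while $p(t,r)\ge M-r$. The second case is symmetric. If $2r\le M-m$, the two values are $M-r$ and $m+r$, so the earlier memory is erased. The next lemma is proved in Appendix A.

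\begin{lemma}
\label{lem:var}
Let $f,\tilde f\in C^1[t',t]$, and suppose that $\max f-\min f\ge 2r_0$. For any initial memory curves, the difference $\delta=\tilde p(t,\cdot)-p(t,\cdot)$ satisfies
\[
\delta(0)=\tilde f(t)-f(t),\qquad \operatorname{Var}_{[0,r_0]}\delta\le\int_{t'}^t|\dot{\tilde f}-\dot f| .
\]
\end{lemma}

A signal is \emph{quasi-periodic} if $f(t)=F(\theta_0+\omega t)$ with $F\in C^1(\T^k)$ for some $k\ge1$, where $\T=\R/2\pi\mathbb Z$. It is \emph{admissible} if also $\sup f-\inf f>2r_0$. Little is lost by this restriction: if the swing is less than $2r_0$, the widest plays can remain at rest and their weights cannot be learned. By uniform recurrence, an admissible signal oscillates by at least $2r_0$ on every interval of some length $\tau_0$. Starting the play at time $t-\tau_0$ therefore gives a memory at time $t$ that does not depend on the initial curve. We call it the \emph{steady memory} and write $\bar\kappa(t)\in L^2(\Delta)$ for its kernel. Define
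\[
y_\nu(t)=(\bar\kappa(t),\nu)_{L^2(\Delta)},\qquad \cN(f)=\{\nu\in L^2(\Delta):y_\nu\equiv0\}.
\]
Two parameters produce the same steady load exactly when their difference lies in $\cN(f)$.

\subsection{Loops and Invisible Parameters}
We say that $f$ \emph{closes a loop} on $[m,M]$, $m<M$, if there are times $t_0<t_2$ with $f([t_0,t_2])=[m,M]$ and $f(t_0)=f(t_2)\in\{m,M\}$. A time $t_1\in(t_0,t_2)$ at which $f$ reaches the other endpoint is a \emph{turning time}. Let $\cC(f)\subset\R^2$ be the closure of the set of these pairs $(m,M)$. For a compact interval $J$, put $T_J=\{(m,M)\in J^2:m\le M\}$. We call $f$ \emph{rich on $J$} if $T_J\subset\cC(f)$. This is a continuum version of the grid conditions in \cite{tb,rr}.

The analogue of the classical Everett function \cite{mayergoyz} is the continuous function
\[
\cE_\nu(m,M)=\iint_\Delta\big[\gamma(M-s_2)-\gamma(m-s_1)\big]_+\,\nu(s)\,ds .
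\]
The bracket equals $\int\gamma'(x)1_{\{m-s_1\le x\le M-s_2\}}dx$. Hence
\begin{equation}
\cE_\nu(m,M)=\iint_{v_1\ge m,\ v_2\le M}\rho_\nu(v)\,dv,\qquad
\rho_\nu(v)=\int\gamma'(x)\,\nu(v_1-x,v_2-x)\,dx .
\label{eq:rho}
\end{equation}

\begin{theorem}
\label{th:loop}
Let $f$ be admissible and let $\gamma$ be any ridge function. Then
\[
\cN(f)=\{\nu:\ \cE_\nu=0\text{ on }\cC(f)\text{ and }y_\nu(0)=0\}.
\]
Moreover $\sup_{\cC(f)}|\cE_\nu|\le2\sup_t|y_\nu(t)|$ for every $\nu$.
\end{theorem}
\begin{proof}
Consider a loop with $f(t_0)=f(t_2)=m$ and $f(t_1)=M$, and apply \eqref{eq:sweep} twice. If $2r\le M-m$, then $p(t_1,r)=M-r$ and $p(t_2,r)=m+r$. If $2r>M-m$, then $p(t_1,r)\le m+r$ and $p(t_2,r)=p(t_1,r)$. The other orientation is symmetric, so every loop gives
\begin{equation}
y_\nu(t_1)-y_\nu(t_2)=\pm\,\cE_\nu(m,M).
\label{eq:everett}
\end{equation}
This proves the inequality and one inclusion.

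Conversely, let $\cE_\nu=0$ on $\cC(f)$, and put $Z=\{t:\dot f(t)=0\}$. If $t\notin Z$, then $f(t)$ is interior to the range of $f$, so by recurrence it was attained earlier. Since $\dot f(t)\ne0$, there is a last time $t_0<t$ with $f(t_0)=f(t)$. On $[t_0,t]$ the signal closes a loop whose turning time $t_1$ lies in $Z$, and \eqref{eq:everett} gives $y_\nu(t)=y_\nu(t_1)$. Thus $y_\nu(\R)=y_\nu(Z)$. The function $y_\nu$ is Lipschitz and $|\dot y_\nu|\le C|\dot f|$ almost everywhere. The measure of $y_\nu(Z)$ is therefore at most $\int_Z|\dot y_\nu|=0$. An interval of measure zero is a point, so $y_\nu$ is constant.
\end{proof}

\subsection{Rich Signals and Periodic Signals}
\begin{theorem}
\label{th:rich}
Let $f$ be quasi-periodic and not constant, and let $J$ be a compact interval of positive length.
\begin{enumerate}
\item[(a)] If $f$ is rich on $J$, then $f$ is admissible and $\cN(f)=\{0\}$ for every triangle and saturating ridge function whose active interval lies in $J$.
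\item[(b)] If $f$ is not rich on $J$, then $f$ is admissible and $\dim\cN(f)=\infty$ for some such triangle and ridge function.
\item[(c)] If $f$ is periodic and admissible, then $\dim\cN(f)=\infty$ for every ridge function.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The swing of $f$ is at least $|J|>2r_0$. Let $\nu\in\cN(f)$. The density $\rho_\nu$ is supported in $T_J$, so by \eqref{eq:rho} every nonzero value of $\cE_\nu$ on $\R^2$ is attained on $T_J$. Theorem \ref{th:loop} gives $\cE_\nu\equiv0$, and hence $\rho_\nu=-\partial_1\partial_2\cE_\nu=0$. The Fourier transform of $\rho_\nu$ is $\widehat{\gamma'}(\xi_1+\xi_2)\hat\nu(\xi)$, and $\widehat{\gamma'}(0)\neq0$. The entire function $\hat\nu$ thus vanishes near the origin, so $\nu=0$.

For the other two parts we take $\nu=-\partial_1\partial_2\chi$, where $\chi$ is smooth and compactly supported in the interior of $\Delta$. The map $\chi\mapsto\nu$ is injective, and \eqref{eq:rho} gives
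\begin{equation}
\cE_\nu(m,M)=\int\gamma'(x)\,\chi(m-x,M-x)\,dx .
\label{eq:chi}
\end{equation}
It suffices to make this vanish on $\cC(f)$ for an infinite dimensional space of $\chi$, because $y_\nu(0)=0$ is only one more linear condition.

(b) There is an interior point $(m,M)$ of $T_J$ outside $\cC(f)$ with $M-m<\sup f-\inf f$. If $J\subset[\inf f,\sup f]$, any interior point outside the closed set $\cC(f)$ will do. Otherwise take a short interval $[m,M]$ inside $J$ and away from the range of $f$. Let $\underline s=m-\eta$ and $\overline s=M+\eta$, and let $\gamma'=1_{[0,\eta]}$. If $\chi$ is supported within $\eta/2$ of $(m,M)$, then \eqref{eq:chi} is supported within $2\eta$ of $(m,M)$. All requirements hold for small $\eta$.

(c) Choose $h>0$ so that $f$ changes by less than $r_0/2$ in any time $h$. The turning time $t_1$ of a loop with $M-m\ge r_0/2$ is then a maximum or minimum point of $f$ on $[t_1-h,t_1+h]$. Two such maximum points within distance $h$ have the same value, and likewise for minimum points. By periodicity there are finitely many values $v_1,\dots,v_K$ such that every loop of this size has some $v_j$ as an endpoint.

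Take linearly independent functions $\zeta_1,\dots,\zeta_{2K+1}\in C_c^\infty(\underline s,\underline s+r_0)$ and put
\[
\chi(s_1,s_1+w)=\sum_i\xi_i(w)\zeta_i(s_1),\qquad \xi_i\in C_c^\infty(r_0/2,r_0).
\]
Then $\cE_\nu(m,m+w)=\sum_i\xi_i(w)(\gamma'*\zeta_i)(m)$. We need this to vanish for $m=v_j$ and for $m=v_j-w$. These are $2K$ linear equations in $2K+1$ unknowns, with coefficients that are smooth in $w$. On a subinterval where the rank is constant they have a smooth nonvanishing solution. Multiplying it by arbitrary test functions of $w$ gives the required space.
\end{proof}

\begin{corollary}
\label{cor:window}
For every admissible $f$ and every bounded interval $[t',t'']$, the functions $\nu$ with $y_\nu=0$ on $[t',t'']$ form an infinite dimensional space. In particular, $\int_{t'}^{t''}y_\nu^2\,dt$ does not dominate the square of any norm of $\nu$.
\end{corollary}
\begin{proof}
Extend the restriction of $f$ to $[t'-\tau_0,t'']$ to a periodic $C^1$ function. The steady kernels on $[t',t'']$ are unchanged, and Theorem \ref{th:rich}(c) applies.
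\end{proof}

\begin{proposition}
\label{prop:two}
Let $J=[J_-,J_+]$ and $\theta_i(t)=\theta_i(0)+\omega_it$, with $\omega_2/\omega_1$ irrational. Both of the signals
\begin{equation}
J_-+\tfrac12|J|\big(\cos\theta_1(t)+\cos\theta_2(t)\big),\qquad
J_-+|J|\cos^2\theta_1(t)\cos^2\theta_2(t)
\label{eq:signals}
\end{equation}
are rich on $J$. The second never leaves $J$.
\end{proposition}
\begin{proof}
The first signal is $J_-+|J|\cos x\cos y$, where $(x,y)=\frac12(\theta_1+\theta_2,\theta_1-\theta_2)$ moves along a line of irrational slope. Modulo $2\pi$, this line crosses the square $[-\pi/2,\pi/2]^2$ in a dense family of parallel chords. Along each chord the signal rises from $J_-$ to a maximum $M$ and returns. In doing so it closes a loop on $[m,M]$ for every $m\in[J_-,M)$. The maximum depends continuously on the chord. It tends to $J_-$ as the chord shrinks to a corner and equals $J_+$ on the chord through the center. The maxima are therefore dense in $J$. The same argument with $(x,y)=(\theta_1,\theta_2)$ treats the second signal.
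\end{proof}

An irrational ratio alone does not give richness. For small $\eta$, all turning values of $\cos\omega_1t+\eta\cos\omega_2t$ are near $\pm1$, so this signal is not rich on $[-\frac12,\frac12]$.

\section{Well-Posedness and the Error Equations}
\label{sec:well}
The operator in \eqref{eq:plant} has $\ell$ channels, with ridge functions $\gamma_i$ and kernels $\kappa_i$:
\[
(\cH X)(t)\circ\mu=b(X(t))\left(\iint_\Delta\kappa_i\big(s,t,a_i(q)\big)\mu_i(s)\,ds\right)_{i=1}^{\ell}.
\]
Each result below says which of the following hypotheses it uses.
\begin{enumerate}
\item[(H1)] The maps $a_i:\R^n\to\R$ are $C^2$, and $b:\R^{2n}\to\R^{n\times\ell}$ is locally Lipschitz. The state is measured exactly. The initial memory curves are arbitrary but known.
\item[(H2)] The reference is $q_d(t)=\mathsf q(\theta(t))$, where $\mathsf q\in C^2(\T^2,\R^n)$, $\theta(t)=\theta_0+\omega t$ and $\omega_1,\omega_2>0$. Each signal $f_i=a_i(q_d)$ is admissible.
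\item[(H3)] Each $\gamma_i$ is saturating and $f_i$ is rich on its active interval. The channels are independent, in the sense that $b$ has rank $\ell$ on the closure of $\{X_d(t)\}$.
\item[(H4)] Each $\gamma_i$ is piecewise linear with finitely many pieces. There are $c_0>0$ and $d\ge1$ with $|k\omega_2/\omega_1-l|\ge c_0k^{-d}$ for all integers $k\ge1$ and $l$.
\end{enumerate}
Hypothesis (H2) includes periodic references. The Diophantine condition in (H4) holds for almost every ratio. The model in \cite{dbk} also lets the hysteresis input depend on $\dot q$, which we allow only in $b$.

From now on $\R^{2n}$ carries the inner product $x^T\cP y$, and $P$ carries $g^{-1}$ times the inner product of $L^2$. Put $\nu=\mu-\hat\mu$, $z=(E,\nu)$ and $\Phi(t)=B(\cH X)(t)$. With adjoints taken in these inner products, \eqref{eq:plant} and \eqref{eq:law} become
\begin{equation}
\dot E=AE+\Phi(t)\nu,\qquad\dot\nu=-\Phi(t)^*E,
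\label{eq:error}
\end{equation}
and therefore
\begin{equation}
\frac{d}{dt}\|z\|^2=-E^TQE .
\label{eq:energy}
\end{equation}
Constants denoted by $C$ may depend on the model, the gains, the reference and the initial data, but not on time.

\begin{proposition}
\label{prop:well}
Under (H1) and (H2), the closed loop \eqref{eq:plant}, \eqref{eq:law} has a unique solution on $[0,\infty)$. The state $X$ is bounded and $X-X_d\in L^2(0,\infty)$.
\end{proposition}
\begin{proof}
By \eqref{eq:lip}, the right-hand side is a causal map of $(X,\hat\mu)$ that is Lipschitz on bounded sets in the supremum norm. The contraction principle gives a unique local solution. By \eqref{eq:energy} it stays in a bounded set, so it extends in steps of fixed length. Integrating \eqref{eq:energy} gives $E\in L^2$.
\end{proof}

Let $\Theta\subset\T^2$ be the closure of the orbit $\{\theta(t)\}$. For $\theta\in\Theta$, let $\Psi(\theta):P\to\R^{2n}$ be the value of $B\cH$ at time zero along the reference $\mathsf q(\theta+\omega t)$, computed with the steady memory. Set
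\[
\cN=\bigcap_{\theta\in\Theta}\ker\Psi(\theta).
\]
This space contains $\prod_i\cN(f_i)$, and equals it when the channels are independent. By Theorem \ref{th:rich}(a), (H3) implies $\cN=\{0\}$.

\begin{lemma}
\label{lem:split}
Assume (H1) and (H2). Then $\Psi$ is Lipschitz on $\Theta$. If $X=(q,\dot q)$ is continuous and bounded and $X-X_d\in L^2(0,\infty)$, then
\begin{equation}
\Phi(t)=\Psi(\theta(t))+D(t),\qquad\|D(t)\|\le Ce_0(t),\qquad e_0\in L^2(0,\infty).
\label{eq:split}
\end{equation}
If the ridge functions are piecewise linear as in (H4), then also
\begin{equation}
\|\Phi(t)^*x\|_{H^{1/4}}\le C|x|,\qquad\|D(t)^*x\|_{H^{1/4}}\le Ce_0(t)|x| .
\label{eq:smooth}
\end{equation}
\end{lemma}
\begin{proof}
Take one $\tau_0$ for all channels. The inputs generated by two phases differ in $C^1$ by at most a constant times the distance between the phases. Lemma \ref{lem:var} then shows that $\Psi$ is Lipschitz. Define
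\[
e_0(t)=1_{[0,\tau_0]}(t)+|X(t)-X_d(t)|+\int_{\max(0,t-\tau_0)}^t|X-X_d| ,
\]
which lies in $L^2$ by Young's inequality. The functions $a_i(q)-f_i$, their time derivatives, and $b(X)-b(X_d)$ are all bounded by $C|X-X_d|$. For $t\ge\tau_0$, Lemma \ref{lem:var} therefore bounds the difference $\delta_i$ between the actual and the steady memory curve:
\begin{equation}
\|\delta_i\|_\infty+\operatorname{Var}\delta_i\le Ce_0(t).
\label{eq:delta}
\end{equation}
For $t<\tau_0$ this holds because $e_0\ge1$. The bound \eqref{eq:split} follows. The estimates \eqref{eq:smooth} are derived from \eqref{eq:delta} in Appendix B.
\end{proof}

\section{Online Identification}
\label{sec:ident}
The equations \eqref{eq:error} also govern identification without tracking control. For the plant $\dot X=AX+B((\cH X)(t)\circ\mu+u)$, consider the estimator
\[
\dot{\hat X}=A\hat X+B\big((\cH X)(t)\circ\hat\mu+u\big),\qquad\dot{\hat\mu}=\Phi(t)^*(X-\hat X).
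\]
Then $E=X-\hat X$ and $\nu=\mu-\hat\mu$ satisfy \eqref{eq:error}. Up to the weights, these are the error equations of \cite[Section 4]{dbk}. The results of this section apply to this estimator whenever the plant trajectory is as in Lemma \ref{lem:split}.

\subsection{Convergence in Norm}
The first theorem uses no property of hysteresis other than \eqref{eq:split}.

\begin{theorem}
\label{th:norm}
Let $P$ be any real Hilbert space, and let $\Theta$ be the closure of an orbit $\theta(t)=\theta_0+\omega t$ in $\T^2$, with $\omega_1,\omega_2>0$. Let $\Phi$ be bounded and continuous and satisfy \eqref{eq:split} with a Lipschitz map $\Psi$ on $\Theta$. Then every solution of \eqref{eq:error} converges in norm to a point $(0,\nu_\infty)$ with $\nu_\infty\in\cN$.
\end{theorem}
\begin{proof}
By \eqref{eq:energy}, $\|z(t)\|$ decreases to a limit $R_\infty$, and $\bar e:=e_0+|E|$ lies in $L^2$.

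\emph{Step 1: weak convergence.} Put
\[
W(t)=|E(t)|+\max_{\theta\in\Theta}|\Psi(\theta)\nu(t)| .
\]
For $0<\eta\le1$, choose an integer $S=S(\eta)$ such that every orbit segment of duration $S-1$ is $\eta$-dense in $\Theta$. We claim that
\begin{equation}
W(t)\le C\eta+C\eta^{-2}\int_t^{t+S}\bar e ,
\label{eq:obs}
\end{equation}
with $C$ independent of $\eta$. Given $\theta\in\Theta$, choose $t'\in[t,t+S-1]$ with $\theta(t')$ within $\eta$ of $\theta$. For $t''\in[t',t'+\eta]$, equations \eqref{eq:error} and \eqref{eq:split} give
\[
|\Psi(\theta)\nu(t)-\dot E(t'')|\le C\eta+C\bar e(t'')+C\int_t^{t+S}|E| .
\]
Average over $t''$ against a smooth probability density that is supported in $(t',t'+\eta)$, is bounded by $C/\eta$, and has derivative bounded by $C/\eta^2$. Integration by parts bounds the average of $\dot E$ by $C\eta^{-2}\int_t^{t+S}|E|$. Since $\dot E$ is bounded, we also have $|E(t)|\le C\eta+\eta^{-1}\int_t^{t+\eta}|E|$. This proves \eqref{eq:obs}.

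It follows that $W(t)\to0$. The ranges of the operators $\Psi(\theta)^*$ span a dense subspace of $\cN^\perp$, so the component of $\nu(t)$ in $\cN^\perp$ tends weakly to zero. The derivative of the component in $\cN$ is the projection of $-D^*E$, which is integrable. Hence $z(t)$ converges weakly to some $z_\infty=(0,\nu_\infty)$ with $\nu_\infty\in\cN$. It remains to show that $\|z_\infty\|\ge R_\infty$.

\emph{Step 2: an almost conserved correlation.} Let $K_\tau(t)=\langle z(t),z(t+\tau)\rangle$, and let a superscript $\tau$ denote evaluation at $t+\tau$. Differentiation gives
\begin{equation}
\dot K_\tau=-E^TQE^\tau+\big\langle E,(\Phi^\tau-\Phi)\nu^\tau\big\rangle-\big\langle E^\tau,(\Phi^\tau-\Phi)\nu\big\rangle .
\label{eq:corr}
\end{equation}
By Dirichlet's theorem there are arbitrarily large integers $k$ for which $k\omega_2/\omega_1$ is within $1/k$ of an integer. For $\tau=2\pi k/\omega_1$ we then have
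\begin{equation}
\|\Psi(\theta(t+\tau))-\Psi(\theta(t))\|\le C/\tau\quad\text{for all }t.
\label{eq:period}
\end{equation}
Consequently $|\dot K_\tau|\le C(\bar e+\bar e^\tau)^2+C\tau^{-1}(\bar e+\bar e^\tau)$. Fix $t_0$ and set
\[
\varepsilon=\|\bar e\|_{L^2(t_0,\infty)}+\sup_{t\ge t_0}|E(t)| .
\]
The Cauchy--Schwarz inequality gives
\begin{equation}
|K_\tau(t)-K_\tau(t_0)|\le C\varepsilon\qquad\text{for }t_0\le t\le t_0+\tau^2,
\label{eq:conserved}
\end{equation}
where $C$ is independent of $t_0$ and $\tau$.

\emph{Step 3: a quiet period.} The mean of $\int_t^{t+\tau}|E|^2$ over $t\in[t_0,t_0+\tau^2]$ is at most $\varepsilon^2/\tau$. For some $t$ in this interval we therefore have $\int_t^{t+\tau}|E|\le\varepsilon$. At this $t$, $\|z(t+\tau)-z(t)\|\le C\varepsilon$, and so $K_\tau(t)\ge R_\infty^2-C\varepsilon$. By \eqref{eq:conserved},
\[
\langle z(t_0),z(t_0+\tau)\rangle\ge R_\infty^2-C\varepsilon .
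\]
Let $\tau\to\infty$ through the approximate periods, and then let $t_0\to\infty$. Since $\varepsilon\to0$, weak convergence gives $\|z_\infty\|^2\ge R_\infty^2$. Hence $\|z(t)-z_\infty\|\to0$.
\end{proof}

\subsection{Rates of Convergence}
We say that $\nu\in P$ has \emph{positive smoothness} if its components lie in $H^\alpha$ for some $\alpha>0$. H\"older continuous functions on $\Delta$ have this property, as do bounded functions of bounded variation.

\begin{theorem}
\label{th:rate}
Assume (H1)--(H4), let $X$ be as in Lemma \ref{lem:split}, and let $z$ solve \eqref{eq:error}. Then $\|z(t)\|=O(t^{-\beta})$ for some $\beta>0$ if and only if $\nu(0)$ has positive smoothness. If $\nu(0)\in H^\alpha$, the exponent can be chosen to depend only on $\alpha$ and $d$.
\end{theorem}
\begin{proof}
Suppose first that $\|z(t)\|=O(t^{-\beta})$. We have $\nu(0)=\nu(t)+\int_0^t\Phi^*E$, and by \eqref{eq:smooth} the integral has $H^{1/4}$ norm at most $C\sqrt t$. The part of $\nu(0)$ with spatial frequencies $|\xi|\ge R$ thus has $L^2$ norm at most $Ct^{-\beta}+CR^{-1/4}\sqrt t$. With $t=R^{1/4}$ this is bounded by a negative power of $R$. So $\nu(0)$ has positive smoothness.

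Now let $\nu(0)\in H^\alpha$, where we may assume $0<\alpha\le1/4$, and put $\beta_0=\alpha/5$. We keep the notation of the preceding proof. Appendix B shows that
\begin{equation}
\|\nu\|_{H^{-5}}\le C\max_{\theta\in\Theta}|\Psi(\theta)\nu|\qquad\text{for all }\nu\in P.
\label{eq:stable}
\end{equation}
Interpolation with the $L^2$ bound gives $\|\nu(t)\|_{H^{-\alpha}}\le CW(t)^{\beta_0}$. Together with \eqref{eq:smooth}, this yields
\begin{equation}
|\langle z(0),z(t)\rangle|\le CW(t)^{\beta_0},\qquad|D(t')\nu(t)|\le C\bar e(t')W(t)^{\beta_0}\qquad(t,t'\ge0).
\label{eq:weak}
\end{equation}

\emph{Step 1: the function $W$ is rarely large.} For every large $R$, Dirichlet's theorem gives coprime integers $k,l$ with $1\le k\le R$ and $|k\omega_2/\omega_1-l|\le1/R$. By (H4), $k\ge(c_0R)^{1/d}$. This has two consequences. First, for every large $t$ there is a $\tau$ that satisfies \eqref{eq:period} and
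\begin{equation}
C^{-1}t^{1/(2d)}\le\tau\le t^{1/2}.
\label{eq:gaps}
\end{equation}
Second, the first $k$ multiples of $\omega_2/\omega_1$ are $2/k$-dense modulo one, so we may take $S(\eta)\le C\eta^{-d}$.

If $W(t)$ exceeds a sufficiently large fixed multiple of $\eta$, then \eqref{eq:obs} gives $\int_t^{t+S}\bar e^2\ge\eta^6/S$. Divide $[0,\infty)$ into blocks of length $S$. Since $\bar e\in L^2$, at most $CS\eta^{-6}$ blocks contain such a $t$. Put $L=6+2d$. After rescaling $\eta$, we conclude that for $0<\eta\le1$
\begin{equation}
\{t:W(t)>\eta\}\text{ is covered by at most }C\eta^{-L}\text{ intervals of length one.}
\label{eq:bad}
\end{equation}

\emph{Step 2: averaging over approximate periods.} Fix a large $\tau$ that satisfies \eqref{eq:period}. Define
\[
N=\lfloor\tau^{1/(2L+3)}\rfloor,\qquad w_j=\frac{2(N-j)}{N(N-1)},\qquad\bar K(t)=\sum_{j=1}^{N-1}w_jK_{j\tau}(t).
\]
The weights sum to one and are at most $2/N$. Extend $W$ and $\bar e$ by zero to negative times. An interval of length one contains at most one of the points $t+j\tau$. Applying \eqref{eq:bad} with $\eta=N^{-1/(L+2)}$ gives, for every $t$ and either sign,
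\begin{equation}
\sum_jw_jW(t\pm j\tau)^{2\beta_0}\le\eta^{2\beta_0}+C\eta^{-L}/N\le C\Lambda^2,\qquad\Lambda:=N^{-\beta_0/(L+2)}.
\label{eq:average}
\end{equation}
In particular $\bar K(0)\le C\Lambda$, by \eqref{eq:weak}.

\emph{Step 3: choice of the final time.} Let $T_0=\tau^2/N^4$, so that $T_0\ge N^{4L+2}$. There is a $T\in[T_0,2T_0]$ such that
\begin{equation}
W(T+j\tau)\le N^{-4}\quad(0\le j<N),\qquad\int_T^{T+N\tau}\bar e^2\le CN^5/\tau .
\label{eq:final}
\end{equation}
Indeed, by \eqref{eq:bad} the first condition fails on a set of measure at most $CN^{4L+1}$, which is less than $T_0/2$ for large $\tau$. By Markov's inequality, the second fails on a set of measure at most $T_0/4$ when $C=4\|\bar e\|_{L^2}^2$.

Note that $N^5/\tau\le N^{-2}$, and that \eqref{eq:final} gives $\int_T^{T+N\tau}|E|\le CN^3$. For $v=\nu(T+j\tau)-\nu(T)$ we have $|\Psi(\theta)v|\le2N^{-4}$ on $\Theta$. Hence
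\[
\|v\|^2=-\int_T^{T+j\tau}\langle E,\Phi v\rangle\le2N^{-4}\int_T^{T+N\tau}|E|+C\int_T^{T+N\tau}\bar e^2\le C/N .
\]
Thus $\|z(T+j\tau)-z(T)\|^2\le C/N$. Since $\|z\|$ is nonincreasing and $T+N\tau\le\tau^2$, polarization gives
\begin{equation}
\|z(\tau^2)\|^2\le\bar K(T)+C/N .
\label{eq:lower}
\end{equation}

\emph{Step 4: the change of $\bar K$ on $[0,T]$.} We integrate \eqref{eq:corr} with shift $j\tau$, sum with the weights $w_j$, and split $\Phi=\Psi+D$. There are three contributions.

The first comes from $Q$, and van der Corput's averaging argument gives it a one-sided bound. Let $F=1_{[0,T]}Q^{1/2}E$ and $I(h)=\int_\R F(t)^TF(t+h)\,dt$. Then
\[
0\le\Big\|\sum_{j=0}^{N-1}F(\cdot+j\tau)\Big\|_{L^2}^2=NI(0)+N(N-1)\sum_jw_jI(j\tau),
\]
so $-\sum_jw_jI(j\tau)\le C/N$. The integral $\int_0^TE^TQE^{j\tau}$ differs from $I(j\tau)$ by at most $C\|E\|_{L^2(T,T+N\tau)}\le C/N$. This contribution is therefore at most $C/N$.

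The second comes from $\Psi$. By \eqref{eq:period}, a shift by $j\tau$ changes $\Psi$ by at most $CN/\tau$. Since $E\in L^2$, the contribution is at most $CN\sqrt T/\tau\le C/N$.

The third comes from $D$. We use \eqref{eq:weak}, and we shift the variable of integration in the last term of \eqref{eq:corr}. The contribution is at most
\[
C\sum_\pm\sum_jw_j\int_\R\big(\bar e(t)+\bar e(t\pm j\tau)\big)\,\bar e(t)\,W(t\pm j\tau)^{\beta_0}\,dt .
\]
By the Cauchy--Schwarz inequality in $(j,t)$ and \eqref{eq:average}, this is at most $C\|\bar e\|_{L^2}^2\Lambda$.

Hence $\bar K(T)\le C\Lambda$, and \eqref{eq:lower} gives $\|z(\tau^2)\|^2\le C\Lambda$. For a given large $t$, choose $\tau$ as in \eqref{eq:gaps}. We obtain $\|z(t)\|\le Ct^{-\beta}$ with
\[
\beta=\frac{\beta_0}{4d(L+2)(2L+3)} .\qedhere
\]
\end{proof}

\section{Adaptive Control Synthesis}
\label{sec:control}
We can now state the main result for the nonlinear closed loop.

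\begin{theorem}
\label{th:main}
Assume (H1) and (H2). For every $g>0$, every $\mu\in P$ and all initial data, the solution of \eqref{eq:plant}, \eqref{eq:law} satisfies
\[
X(t)-X_d(t)\to0,\qquad\|\hat\mu(t)-\mu_\infty\|_P\to0
\]
for some $\mu_\infty\in\mu+\cN$. Moreover:
\begin{enumerate}
\item[(a)] The equality $\mu_\infty=\mu$ holds for all initial data if and only if $\cN=\{0\}$.
\item[(b)] We have $\cN=\{0\}$ under (H3). In particular, this is so for independent channels with saturating ridge functions when each $f_i$ is one of the signals \eqref{eq:signals} for its active interval. For every periodic reference, $\dim\cN=\infty$.
\item[(c)] Under (H3) and (H4), $|X(t)-X_d(t)|+\|\hat\mu(t)-\mu\|_P=O(t^{-\beta})$ for some $\beta>0$ if and only if $\mu-\hat\mu(0)$ has positive smoothness.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition \ref{prop:well}, the closed loop trajectory satisfies the hypotheses of Lemma \ref{lem:split}. Theorem \ref{th:norm} then gives the convergence and the sufficiency in (a). For necessity, take $\nu\in\cN\setminus\{0\}$ and start from $X(0)=X_d(0)$, the steady memory, and $\hat\mu(0)=\mu-\nu$. The solution is $X=X_d$ with constant $\hat\mu$. Part (b) follows from Theorem \ref{th:rich} and Proposition \ref{prop:two}. Part (c) is Theorem \ref{th:rate}.
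\end{proof}

In the experiment used for necessity, the plants $\mu$ and $\mu-\nu$ have identical inputs and states. No other estimator could distinguish them from these data.

An implementation must use finitely many parameters. As in \cite{dbk}, refine $\Delta$ regularly into $4^j$ triangles, and let $\Pi_j$ be the orthogonal projection onto the piecewise constant functions. Define $\cH_j$ by replacing each kernel, on each triangle, by its value at one point of that triangle. Since the kernels are Lipschitz in $s$,
\begin{equation}
\|(\cH X)(t)-(\cH_jX)(t)\|\le C2^{-j}|b(X(t))| .
\label{eq:quad}
\end{equation}
Let $X_j$ be the state of the plant \eqref{eq:plant}, with $E_j=X_j-X_d$ and $\sigma=B^T\cP E_j$, under the controller
\begin{equation}
u=-(\cH_jX_j)(t)\circ\hat\mu_j-\frac{k_j\,\sigma}{\max\{|\sigma|,\epsilon(t)\}},\qquad
\dot{\hat\mu}_j=g\big((\cH_jX_j)(t)\big)^*\sigma,\qquad\hat\mu_j(0)=\Pi_j\hat\mu(0).
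\label{eq:sliding}
\end{equation}
The adjoint here is the unweighted one, as in \eqref{eq:law}, and $\hat\mu_j$ has $\ell4^j$ coefficients. This is the sliding mode law of \cite{dbk} with a small switching gain and a boundary layer that varies in time, a familiar device in robust control.

\begin{theorem}
\label{th:approx}
Assume (H1), (H2) and $\cN=\{0\}$. Let $\epsilon$ be positive, continuous and integrable on $[0,\infty)$, and let $k_j\to0$ with $2^jk_j\to\infty$. Start the plant from the same state and memory as in Theorem \ref{th:main}. Then for all large $j$ the solution under \eqref{eq:sliding} is global and $X_j(t)-X_d(t)\to0$. Furthermore
\[
\lim_{j\to\infty}\ \sup_{t\ge0}\Big(|X_j(t)-X(t)|+\|\hat\mu_j(t)-\hat\mu(t)\|_P\Big)=0 .
\]
In particular, $\hat\mu_j(t)\to\mu$ as $j$ and $t$ tend to infinity in any manner.
\end{theorem}
\begin{proof}
Local existence and uniqueness follow as in Proposition \ref{prop:well}. Put $z_j=(E_j,\mu-\hat\mu_j)$ and $d_j=(\cH X_j-\cH_jX_j)(t)\circ\mu$. As long as $\|z_j\|\le\|z(0)\|+1$, inequality \eqref{eq:quad} gives $|d_j|\le k_j$ for large $j$. Then
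\begin{equation}
\frac d{dt}\|z_j\|^2=-E_j^TQE_j+2\sigma^Td_j-\frac{2k_j|\sigma|^2}{\max\{|\sigma|,\epsilon\}}\le-E_j^TQE_j+2k_j\epsilon(t).
\label{eq:lyap}
\end{equation}
Since $z_j(0)\to z(0)$ and $k_j\|\epsilon\|_{L^1}\to0$, the solution never leaves this ball when $j$ is large. It is therefore global, $E_j\in L^2$, and $\dot E_j$ is bounded. Barbalat's lemma gives $E_j\to0$.

On this ball, the equations for $z_j$ differ from those for $z$ by terms of size $O(k_j)$. By \eqref{eq:lip} and Gronwall's inequality, $z_j\to z$ uniformly on each interval $[0,T]$. For $t\ge T$, \eqref{eq:energy} and \eqref{eq:lyap} give
\[
\|z_j(t)-z(t)\|\le\big(\|z_j(T)\|^2+2k_j\|\epsilon\|_{L^1}\big)^{1/2}+\|z(T)\| .
\]
Thus $\limsup_j\sup_{t\ge0}\|z_j(t)-z(t)\|\le2\|z(T)\|$. By Theorem \ref{th:main}, the right side tends to zero as $T\to\infty$.
\end{proof}

\section{Application to a Wing Section}
Consider the fully actuated pitch and plunge model of \cite[Section 6.2]{dbk}. Suppose that the lift is a single hysteresis channel driven by the pitch angle, with a saturated ramp as ridge function and active interval $J=[J_-,J_+]$. Then $b$ is the first column of the inverse mass matrix, so it has rank one.

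By Theorem \ref{th:main}(b), no periodic flapping stroke identifies the lift model, however many harmonics it contains. Now hold the plunge reference at zero and command the pitch angle
\[
J_-+\tfrac12|J|\big(\cos\omega_1t+\cos\sqrt2\,\omega_1t\big)
\quad\text{or}\quad
J_-+|J|\cos^2(\omega_1t)\cos^2(\sqrt2\,\omega_1t).
\]
Hypotheses (H2)--(H4) hold with $d=1$. Under (H1), the whole density $\mu$ is learned in $L^2(\Delta)$. The rate is polynomial if, for example, $\mu$ is H\"older continuous and $\hat\mu(0)=0$.

\section{Results and Conclusion}
For the class of systems described by (H1) and (H2), the unmodified gradient law always converges in norm. For independent channels, the loops of the reference decide whether its limit must be the true parameter. With saturating ridge functions, the smallest number of basic frequencies that identifies the infinite dimensional parameter is exactly two. No persistence of excitation is used, and by Corollary \ref{cor:window} none is available on the whole parameter space. Under (H3) and (H4), polynomial convergence is equivalent to positive smoothness of the initial error. Norm convergence also extends the convergence of finite dimensional controllers from bounded intervals to the whole half line.

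The exponent in Theorem \ref{th:rate} is very small, and we do not claim that it is sharp. The results of Section \ref{sec:history} hold for any number of frequencies, but the proof of norm convergence uses \eqref{eq:period}, which can fail for three or more. Discontinuous relay kernels, hysteresis inputs that depend on velocity, and measurement noise are not treated.

\section*{Appendix A: Proof of Lemma \ref{lem:var}}
The formula for $\delta(0)$ is immediate. By \eqref{eq:sweep}, $p(t,\cdot)$ does not depend on $p(t',\cdot)$. We may therefore assume that the two initial curves differ by a constant. Extend them as constants to $r>r_0$ and evolve them for all $r\ge0$. Their slopes $w=\partial_rp$ and $\tilde w=\partial_r\tilde p$ take values in $[-1,1]$, have compact support, and agree initially.

By \eqref{eq:play}, a monotone increment $h\ge0$ of the input sets the slope to $-1$ on $[0,r_*]$, where $r_*$ is the least solution of $\int_0^{r_*}(1+w)=h$, and leaves it unchanged elsewhere. An increment $h<0$ sets it to $+1$ on $[0,r_*]$, where $\int_0^{r_*}(1-w)=|h|$. Call the new slope $U_hw$. It is nondecreasing in $w$ and nonincreasing in $h$, and $\int(U_hw-w)=-h$. Hence $\|U_hw-U_{\tilde h}w\|_{L^1}=|h-\tilde h|$. As in the argument of Crandall and Tartar \cite{ct},
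\[
\|U_hw-U_h\tilde w\|_{L^1}\le\int\big(U_h\max\{w,\tilde w\}-U_h\min\{w,\tilde w\}\big)=\|w-\tilde w\|_{L^1}.
\]
Replace $f$ and $\tilde f$ by their piecewise linear interpolants on a common grid. Each step increases $\|w-\tilde w\|_{L^1}$ by at most $|h-\tilde h|$, and these amounts sum to at most $\int|\dot{\tilde f}-\dot f|$. As the grid is refined, the memory curves converge uniformly by \eqref{eq:lip}. Lower semicontinuity of the variation completes the proof. \qed

\section*{Appendix B: Sobolev Estimates}
\emph{Proof of \eqref{eq:smooth}.} Let $h$ be supported in $\Delta$, with $\|h\|_\infty\le C_h$ and $\|h(\cdot+v)-h\|_{L^1}\le C_h|v|$ for $|v|\le1$. Then $\|h(\cdot+v)-h\|_{L^2}^2\le2C_h^2|v|$, and so $\|h\|_{H^{1/4}}\le CC_h$. Each kernel is a bounded Lipschitz function multiplied by $1_\Delta$, so it satisfies these conditions with a uniform constant. This proves the first estimate. It also bounds the part of $D$ that comes from $b(X)-b(X_d)$.

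For the remaining part, let $\bar p$ be the steady memory curve and $\bar p+\delta$ the actual one, both extended as constants outside $[0,r_0]$. In the coordinates $(r,c)$,
\[
\kappa-\bar\kappa=1_\Delta\cdot\delta(r)\cdot\int_0^1\gamma'\big(\bar p(r)+\xi\delta(r)-c\big)\,d\xi .
\]
Each of the three factors is bounded, and a translation by $v$ changes it by $O(|v|)$ in $L^1$ on bounded sets. For the last factor this holds because $\gamma'$ has bounded variation and $\bar p+\xi\delta$ is $1$-Lipschitz. For $\delta$, both bounds carry the factor $e_0(t)$, by \eqref{eq:delta}. The product therefore satisfies the conditions above with $C_h=Ce_0(t)$. \qed

\medskip\noindent
\emph{Proof of \eqref{eq:stable}.} By the rank condition in (H3), $\sup_t|y_{\nu_i}(t)|\le C\max_\theta|\Psi(\theta)\nu|$ in each channel. Fix a channel, drop the index, and put $Y=\sup_t|y_\nu(t)|$. Theorem \ref{th:loop} and richness give $|\cE_\nu|\le2Y$ on $T_J$, where $J$ is the active interval. As in Theorem \ref{th:rich}(a), the same bound then holds on $\R^2$.

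Write $\gamma''=\sum_jd_j\delta_{x_j}$, where $x_1<x_2<\cdots$ and $d_1\neq0$. Then
\[
\Gamma(\zeta):=\int\gamma'(x)e^{-\zeta x}dx=\zeta^{-1}\sum_jd_je^{-\zeta x_j}.
\]
Fix $\lambda>0$ so large that the first term dominates the sum of the others on the line $\operatorname{Re}\zeta=\lambda$. On this line $|\Gamma(\zeta)|\ge C^{-1}|\zeta|^{-1}$. By \eqref{eq:rho}, the Fourier transform of $e^{-\lambda v_1}\rho_\nu$ is $\Gamma(\lambda+i(\xi_1+\xi_2))$ times that of $e^{-\lambda s_1}\nu$.

The function $\rho_\nu=-\partial_1\partial_2\cE_\nu$ has compact support. Inserting a smooth cutoff and integrating by parts twice bounds the first transform by $C(1+|\xi|)^2Y$. The second is thus bounded by $C(1+|\xi|)^3Y$, which gives $\|e^{-\lambda s_1}\nu\|_{H^{-5}}\le CY$. Multiplication by a test function that equals $e^{\lambda s_1}$ on $\Delta$ is bounded on $H^{-5}$, and \eqref{eq:stable} follows. \qed

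\end{document}
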